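# NOISE-FREE APPROXIMATION RATIOS FOR FIXED-SIZE RELU NETWORKS UNDER GAUSSIAN INPUTS: ONE LABEL VERSUS TWO

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Approximation schemes for agnostic regression compete with the total risk of the best model. That risk includes the label variance, so the guarantee can be vacuous on noisy data. We instead compete with the misspecification error $N$, the squared distance from the conditional mean to the class. We consider Gaussian inputs, labels with bounded fourth moment, and ReLU networks of fixed size with bounded weights and arbitrary depth and biases. Given two conditionally uncorrelated labels per input, our algorithm returns a network of the same architecture whose squared distance from the conditional mean is at most $(1+\eta)N+\varepsilon$. It runs in polynomial time for each fixed size and $\eta$. One label is enough if its conditional variance is constant. It is also enough if it follows a known exponential family with at least three support points and a compact parameter range. Two-point labels are a real exception. Assuming that sparse noisy parities are hard, one binary label per input permits no constant-factor guarantee in polynomial time, even for a single ReLU and improper output.

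## 1 INTRODUCTION

A ReLU network fitted to data faces two kinds of error. Labels fluctuate around their conditional mean, and that mean need not be a network. More data averages away the first kind but leaves the second. Statistical theory therefore uses *oracle inequalities*, which compare an estimator and the best model by their distances from the conditional mean (Tsybakov, 2009). Approximation algorithms for agnostic learning use the total risk, which adds the two errors together.

Formally, let $X\sim\gamma=\mathcal N(0,I_d)$ and $m(X)=\mathbb E[Y\mid X]$. Write $\|\cdot\|$ for the $L^2(\gamma)$ norm. For a class $\mathcal F$, put

$$N=\inf_{f\in\mathcal F}\|f-m\|^2,\qquad \mathrm{OPT}=\inf_{f\in\mathcal F}\mathbb E(Y-f(X))^2=N+\mathbb E\operatorname{Var}(Y\mid X).$$

For one arbitrarily biased ReLU, Anonymous (2027) gives a proper polynomial-time approximation scheme (PTAS) with risk $(1+\eta)\mathrm{OPT}+\varepsilon$. In terms of $m$, this says

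$$\|\widehat f-m\|^2\le(1+\eta)N+\eta\,\mathbb E\operatorname{Var}(Y\mid X)+\varepsilon. \tag{1}$$

With unit noise variance, the zero function satisfies (1) whenever $\|m\|^2\le\eta$. The bound then says nothing about rarely active neurons, which are the main difficulty of arbitrary bias. Taking $\eta=\varepsilon$ does not help, because the exponent of the running time depends on $\eta$. We ask when polynomial time suffices for

$$\|\widehat f-m\|^2\le(1+\eta)N+\varepsilon. \tag{2}$$

There is a natural obstacle. Correlations $\mathbb E[Y\varphi(X)]$ are unaffected by noise, but polynomially many of them cannot give even a constant factor for one biased ReLU (Guo & Vijayaraghavan, 2025). The known algorithms escape this bound by thresholding labels, and a threshold responds to noise as well as to signal. We show that one additional statistic resolves the conflict, and that some such information is needed.

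### 1.1 Our Results

A network with $s$ units computes $u_s$, where

$$u_i=\sigma_i\Big(w_i^Tx+\sum_{j<i}a_{ij}u_j+b_i\Big),\qquad |w_i|\le W,\quad |a_{ij}|\le W,\quad b_i\in\mathbb R.$$

An *architecture* declares each $\sigma_i$ to be the ReLU or the identity, and may force some $w_i$ or $a_{ij}$ to vanish. Let $\mathcal F$ be the resulting class. Depth and biases are unrestricted. One ReLU unit gives the class of Anonymous (2027).

**Definition 1.1.** An observed random variable $Z$ is a *$\Gamma$-curvature statistic with slack $v\ge0$* if $\mathbb E[Z\mid X]=\kappa(m(X))+v(X)$ for a known differentiable function $\kappa$ satisfying

$$(a-b)^2\le\kappa(a)-\kappa(b)-\kappa'(b)(a-b)\le\Gamma(a-b)^2\qquad(a,b\in\mathbb R). \tag{3}$$

The function $v$ need not be known.

**Theorem 1.2 (Proper PTAS from a curvature statistic).** *Fix an architecture with $s$ units, $\Gamma\ge1$, and $0<\eta\le1$. Let $X\sim\mathcal N(0,I_d)$, and let $Z$ be a $\Gamma$-curvature statistic with slack $v$. Suppose a bound $B\ge1$ on $\mathbb EY^4$, $\mathbb EZ^2$, $|\kappa(0)|$ and $|\kappa'(0)|$ is known. Given $0<\varepsilon,\delta<1$ and independent copies of $(X,Y,Z)$, Algorithm 1 returns, with probability at least $1-\delta$, a network $\widehat f\in\mathcal F$ with*

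$$\|\widehat f-m\|^2\le(1+\eta)N+\eta\,\mathbb Ev+\varepsilon.$$

*Its sample and arithmetic costs are $\mathrm{poly}_{s,\Gamma,\eta}(d,W,B,1/\varepsilon,\log(1/\delta))$.*

The subscripts indicate that the degree of the polynomial depends on $s,\Gamma,\eta$. The choice $Z=Y^2$ gives the total-risk bound (1) for networks. Our interest is in statistics with no slack.

**Corollary 1.3 (Noise-free ratio).** *For Gaussian inputs, a fixed architecture, fixed $\eta$, and a known bound $\mathbb EY^4\le B$, a proper learner attains (2) at polynomial cost in each of the following cases.*

*(a) Each input has a second label $Y'$ with $\mathbb E[Y'\mid X]=m(X)$, $\operatorname{Cov}(Y,Y'\mid X)=0$ and $\mathbb EY'^4\le B$.*

*(b) There is one label, and $\operatorname{Var}(Y\mid X)$ is an unknown constant.*

*(c) There is one label, whose conditional law belongs to a fixed, known natural exponential family with at least three support points. The natural parameter lies in a fixed compact interval in the interior of its domain. Here the degree also depends on the family and the interval.*

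In (a) and (b), the shape of the noise may vary arbitrarily with $X$. In all three cases, $m$ may be far from every network.

The condition on the support in (c) cannot be dropped. The *sparse-LPN assumption* says that, at some fixed noise rate below $1/2$, for every $C$ there is a $k$ such that $k$-sparse noisy parities on uniform inputs in $\{\pm1\}^d$ cannot be recovered in time $O(d^C)$. It follows from the usual $d^{\Omega(k)}$ conjecture (Goel et al., 2019).

**Theorem 1.4 (One binary label).** *Assume sparse LPN. Let $\mathcal F$ consist of single ReLUs with $W=1$, and let $C(\varepsilon)=\varepsilon^{-o(1)}$ as $\varepsilon\to0$. Suppose each Gaussian input has one label $Y\in\{\pm1\}$, and $|m|\le1/2$. For no function $H$ is there an algorithm with running time $H(1/\varepsilon)\,d^{O(1)}$ that returns, with probability $2/3$, a hypothesis $h$ satisfying*

$$\|h-m\|^2\le C(\varepsilon)N+\varepsilon.$$

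*The hypothesis may be improper; the time bound includes its evaluation.*

Under this assumption, a second binary label on each input thus improves the achievable ratio from worse than every polylogarithm of $1/\varepsilon$ to $1+\eta$.

### 1.2 Main Ideas

For any current predictor $r$, a curvature statistic gives access to a nonnegative *energy* function comparable to $(m-r)^2$, up to the slack. We cannot threshold this function or sample from it. We can only integrate known functions against it.

If $r$ misses part of a competing network, then $m-r$ correlates with a convex set $K$ that depends on few directions. This set may be remote and extremely thin, but it carries a constant fraction of the energy. We use the energy to find affine coordinates in which the Gaussian conditioned on $K$ is well rounded. A short list supplies the center. A squared-hinge regression then supplies constantly many candidates for a thin direction. Stretching the right candidate, followed by a rank truncation, doubles a determinant. The search tree therefore has constant branching and logarithmic depth.

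In rounded coordinates, ordinary correlations find a useful low-dimensional feature. After constantly many features, a rotation moves the best network into a known subspace. Repeating the construction shrinks the excess error geometrically.

The lower bound turns noisy parity examples into binary labels whose conditional mean is extremely close to a rarely active ReLU, relative to the norm of that ReLU.

### 1.3 Related Work

Table 1 separates guarantees by their benchmark.

**Table 1:** Relative-error guarantees and barriers. Inputs are Gaussian unless noted. Class size and $\eta$ are fixed.

| Work | Setting | Guarantee or obstruction |
|---|---|---|
| *Algorithms* | | |
| Guo & Vijayaraghavan (2025) | One biased ReLU | $C\cdot\mathrm{OPT}+\varepsilon$ |
| Anonymous (2027) | One biased ReLU | $(1+\eta)\mathrm{OPT}+\varepsilon$ |
| Diakonikolas et al. (2026a) | Boolean multi-index classes; log-concave inputs | $(1+\eta)\mathrm{OPT}+\varepsilon$; quasi-polynomial in $1/\varepsilon$ |
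| This work | Networks; labels as in Corollary 1.3 | Proper $(1+\eta)N+\varepsilon$ |
| *Barriers* | | |
| Guo & Vijayaraghavan (2025) | One biased ReLU; correlational queries | No constant factor |
| This work | One biased ReLU; one binary label; all algorithms | No $CN+\varepsilon$, under sparse LPN |

**Networks and repeated labels.** Chen et al. (2021) learn noiseless homogeneous networks, and Diakonikolas et al. (2025) robustly learn real-valued multi-index models. Both have exponential dependence on $1/\varepsilon$. Diakonikolas et al. (2026b) obtain relative guarantees for classification by partitioning Gaussian space. We claim no priority for the total-risk case of Theorem 1.2. Our contribution is the benchmark $N$ and the separation between label models. Repeated labels have been used to distinguish noise from model error in uncertainty estimation (Johnson et al., 2024; Ahdritz et al., 2025). Here they remove a computational barrier.

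**Borrowed tools.** Lemma 3.2 is a variant of the weighted mean list of Anonymous (2027), and our final rotation follows that paper's distribution-preserving replacement. Lemma 2.1 is the influence argument of Diakonikolas et al. (2021); see also Tikhonov & Vasilyan (2026). Finding thin directions is related to list-decodable subspace and covariance estimation (Bakshi & Kothari, 2021; Ivkov & Kothari, 2022). Those methods take samples from the contaminated distribution, which we do not have. Our regression plays the role of polynomial filtering (Klivans et al., 2025), and the inner loop is a standard regularity argument (Trevisan et al., 2009).

For binary labels and a known marginal, statistical queries reduce to correlations (Bshouty & Feldman, 2002). The bound of Guo & Vijayaraghavan (2025) therefore suggests Theorem 1.4. Earlier Gaussian lifts of sparse parity (Klivans & Kothari, 2014; Goel et al., 2019) produce weak correlation with the target. Excluding constant factors requires a conditional mean that nearly equals it.

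## 2 PRELIMINARIES

**Notation and cost.** Vector norms are written $|\cdot|$, and $x_U$ is the projection of $x$ onto a subspace $U$. Function norms and inner products refer to $\gamma$ unless another measure is indicated. We count real arithmetic operations. Elementary functions, $\kappa$, $\kappa'$, and symmetric eigendecomposition are primitives of polynomial cost. The sparse-LPN assumption refers to the learner's model of computation.

**Energy queries.** For a known function $r$, define

$$\psi_r(X)=\mathbb E\big[Z-\kappa(r(X))-\kappa'(r(X))(Y-r(X))\mid X\big].$$

By (3),

$$(m-r)^2+v\le\psi_r\le\Gamma(m-r)^2+v. \tag{4}$$

Suppose $\|r\|_4$ and $\|\varphi\|_4$ are polynomially bounded. Then so is $\|\psi_r\|$, and both $\langle m-r,\varphi\rangle$ and $\langle\psi_r,\varphi\rangle$ can be estimated to inverse-polynomial accuracy at polynomial cost (Appendix B). The algorithm uses its data only through such queries. We condition on all estimates being accurate.

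**Convex sets.** A *$k$-cylinder* is a set $\{x:x_V\in K_0\}$, where $\dim V\le k$ and $K_0\subseteq V$ is convex and Borel. We use three standard facts.

- Marginals of log-concave functions are log-concave (Prékopa, 1973).
- A standard Gaussian conditioned on a convex set has covariance at most $I$ (Brascamp & Lieb, 1976).
- An isotropic log-concave density on $\mathbb R^n$ is at most $C_n\exp(-c_n|x|)$, for positive constants depending only on $n$ (Kim & Samworth, 2016).

**Gaussian projections.** Let $H_\beta$ be the orthonormal Hermite polynomials. Let $\mathcal P_\ell$ be the polynomials of degree at most $\ell$ in a standard Gaussian vector $y$. Write $\mathbb E_U$ for conditional expectation given $y_U$; it maps $\mathcal P_\ell$ to itself.

**Lemma 2.1.** *Let $q\in\mathcal P_\ell$, and let $U$ be spanned by the eigenvectors of $\mathbb E[\nabla q\nabla q^T]$ with eigenvalue above $\zeta>0$. Then $\dim U\le\ell\|q\|^2/\zeta$. If $h$ depends only on an $n$-dimensional subspace $E$, then*

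$$|\langle q-\mathbb E_Uq,h\rangle|\le\sqrt{n\zeta}\,\|h\|.$$

*Proof.* The trace of the matrix is at most $\ell\|q\|^2$. Put $U'=U+E$. The inner product equals $\langle\mathbb E_{U'}q-\mathbb E_Uq,h\rangle$. The Gaussian Poincaré and Jensen inequalities bound $\|\mathbb E_{U'}q-\mathbb E_Uq\|^2$ by the gradient energy of $q$ in $U'\cap U^\perp$. This is at most $n\zeta$. □

## 3 FINDING COORDINATES FROM RESIDUAL ENERGY

In this section, all constants and polynomial degrees depend only on $k$ and $\alpha$.

**Proposition 3.1 (Weak learning at every scale).** *Fix $k\ge1$ and $0<\alpha\le1$. Suppose*

$$R^2\le\psi,\qquad\mathbb E\psi\le1,\qquad\|\psi\|\le B_1,$$

*with $B_1\ge2$ known. Using queries $\langle R,\varphi\rangle$ and $\langle\psi,\varphi\rangle$, one can construct a list of functions at cost $\mathrm{poly}(d,B_1)$. Each listed $\varphi$ is efficiently evaluable, depends on a known subspace of constant dimension, and has $\|\varphi\|=1$ and $\|\varphi\|_4\le\mathrm{poly}(d,B_1)$. If some $k$-cylinder $K$ satisfies*

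$$|\langle R,\mathbf 1_K\rangle|\ge\alpha\sqrt{\gamma(K)}>0, \tag{5}$$

*then some listed $\varphi$ has $\langle R,\varphi\rangle\ge\alpha/4$.*

For the analysis, fix such a $K$, with subspace $V$. Put $p=\gamma(K)$, $Q=\gamma(\cdot\mid K)$, and $d\nu=\psi\,d\gamma$. Let $\mu$ and $\Sigma$ be the mean and covariance of $Q$.

### 3.1 A LIST OF CENTERS

Hölder's inequality and (5) give $\alpha\sqrt p\le\sqrt{B_1}\,p^{3/4}$. Every one-dimensional marginal of $Q$ has density at most $1/(p\sqrt{2\pi})$. A density bounded by $D$ has variance at least $1/(12D^2)$. Hence

$$p\ge\alpha^4/B_1^2,\qquad (p^2/2)I\preceq\Sigma\preceq I. \tag{6}$$

Also $\mathbb E_Q|R|\ge\alpha/\sqrt p$ and $\mathbb E_QR^2\le1/p$. By the Paley–Zygmund inequality, $|R|\ge\alpha/(2\sqrt p)$ with $Q$-probability at least $\alpha^2/4$. Thus every event $\mathcal A$ has $\nu(\mathcal A)\ge(\alpha^2/4)(\alpha^2/4-Q(\mathcal A^c))$. With $a=\alpha^4/32$, we obtain

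$$Q(\mathcal A^c)\le a\quad\Longrightarrow\quad\nu(\mathcal A)\ge a. \tag{7}$$

The search for coordinates uses only this relation between $\nu$ and $Q$.

**Lemma 3.2.** *Put $L_1=16(1+\log B_1)$. Then $|\mu|^2\le2L_1/a$. A polynomial-size list containing a point $z$ with $|z-\mu|\le1+4/\sqrt a$ can be constructed.*

*Proof.* Let $M=\int xx^Td\nu$, and estimate a symmetric $\widetilde M$ with $M+I\preceq\widetilde M\preceq M+2I$. For any vector $\theta$, Chebyshev's inequality and (7) give

$$\theta^TM\theta\ge a\big(|\theta^T\mu|-|\theta|/\sqrt a\big)_+^2.$$

So $(\theta^T\mu)^2\le(2/a)\theta^T\widetilde M\theta$ for all $\theta$. Equivalently, $\mu^T\widetilde M^{-1}\mu\le2/a$.

Let $U$ span the eigenvectors of $\widetilde M$ with eigenvalues $\lambda_i>8$, and let $j=\dim U$. We use $t\le t_0+8\exp((t-t_0)/8)$ with $t=|x_U|^2$ and $t_0=8\log B_1+2j\log2$. Since $\|\exp(|x_U|^2/8)\|=2^{j/4}$, Cauchy–Schwarz gives $\int|x_U|^2d\nu\le t_0+8$. Therefore

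$$\sum_{i\le j}\lambda_i\le8\log B_1+8+4j.$$

As $4j\le\frac12\sum_{i\le j}\lambda_i$, we get $\sum_{i\le j}\lambda_i\le L_1$ and $j\le L_1/8$. This proves the bound on $|\mu|$, and also $|\mu-\mu_U|\le4/\sqrt a$.

In the eigenbasis, Cauchy–Schwarz gives $\|\mu_U\|_1\le\sqrt{2L_1/a}$. List the points of $L_1^{-1/2}\mathbb Z^j$ in this $\ell_1$ ball. There are at most $2^{2j+L_1\sqrt{2/a}}=\mathrm{poly}(B_1)$ of them. Rounding $\mu_U$ toward zero moves it by at most one. □

### 3.2 FRAMES

A *frame* is a triple $(z,A,b)$ with $z\in\mathbb R^d$, $A\in\mathbb R^{k\times d}$ and $b\in\mathbb R^k$. Set

$$H=I+A^TA,\qquad x_0=H^{-1}(z+A^Tb),\qquad y=H^{1/2}(x-x_0),\qquad P=\mathcal N(x_0,H^{-1}).$$

Under $P$, the vector $y$ is standard Gaussian. Call the frame *valid* if

$$|z-\mu|\le1+4/\sqrt a,\qquad\mathbb E_Q|Ax-b|^2\le1.$$

One of the frames $(z,0,0)$ from Lemma 3.2 is valid.

For a valid frame, let $E$ be the span of $V$, $z$ and the rows of $A$. Its dimension $n$ is at most $2k+1$. The matrix $H$ preserves $E$ and is the identity on $E^\perp$, and $x_0\in E$. So under $Q$, the vector $y_{E^\perp}$ is standard Gaussian and independent of the log-concave vector $y_E$.

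The quadratic $|x-z|^2+|Ax-b|^2$ equals its nonnegative minimum plus $|y|^2$. Evaluating it at $\mu$ gives $|\mathbb E_Qy|^2\le(1+4/\sqrt a)^2+1$. The covariance of $y$ has the same eigenvalues as $\Sigma+\Sigma^{1/2}A^TA\Sigma^{1/2}$, and the second summand has trace at most one. Thus, for a constant $C_1$,

$$\operatorname{Cov}_Q(y)\preceq2I,\qquad|\mathbb E_Qy|^2\le\mathbb E_Q|y_E|^2\le C_1. \tag{8}$$

By (6) and Lemma 3.2, valid frames also satisfy

$$\|A\|_F^2\le2B_1^4/\alpha^8,\qquad|x_0|\le\sqrt{2L_1/a}+\sqrt{C_1}. \tag{9}$$

The algorithm discards every frame that violates (9).

### 3.3 A THIN DIRECTION FROM ONE CONVEX REGRESSION

Put $\Lambda^2=6\cdot2^k$.

**Lemma 3.3.** *There is a constant $\delta_0>0$ with the following property. For any frame satisfying (9), we can construct, at polynomial cost, a constant-size list of pairs $(u,t)$ with $|u|=1$. If the frame is valid and $\operatorname{Var}_Q(\theta^Ty)\le\delta_0$ for some unit vector $\theta$, then some listed pair has*

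$$\mathbb E_Q(u^Ty-t)^2\le\Lambda^{-2}.$$

*Proof.* **Constants.** Set

$$\sigma=\frac1{7\Lambda},\quad T=\frac8{a\sigma},\quad\delta_0=\frac a{3T^2},\quad C_2=(4/3)^{k+1}\exp(C_1/a).$$

Choose an even $\ell$ so large that $\lambda=12\cdot2^\ell C_2/a$ satisfies

$$\sqrt\lambda\,(\sqrt2T)^\ell/\sqrt{\ell!}\le a/40. \tag{10}$$

**Construction.** Let $q^\circ$ minimize

$$\Psi(q)=\int(1-q(y))_+^2\,d\nu+\lambda\|q\|_P^2\qquad\text{over }q\in\mathcal P_\ell.$$

Since $\Psi(0)\le1$, we have $\|q^\circ\|_P^2\le1/\lambda$. By Cauchy–Schwarz, the measure $d\nu'=(1-q^\circ)_+d\nu$ has mass at most one. Stationarity gives, for all $q\in\mathcal P_\ell$,

$$\int q\,d\nu'=\langle\lambda q^\circ,q\rangle_P\le\sqrt\lambda\,\|q\|_P. \tag{11}$$

Compute $\widetilde q\in\mathcal P_\ell$ with $\|\widetilde q-\lambda q^\circ\|_P\le a/80$ (Appendix B). Apply Lemma 2.1 to $\widetilde q$ with $\zeta=(a/40)^2$. The resulting subspace $U$ has constant dimension. List all pairs from a $\sigma$-net of its unit sphere and a $\sigma$-net of $[-\sqrt{C_1},\sqrt{C_1}]$.

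**The reweighted measure retains a thin slab.** By (8), the event $\mathcal A_1=\{|y_E|^2\le3C_1/a\}$ has $Q(\mathcal A_1^c)\le a/3$. On this event, Mehler's formula gives

$$\sum_{|\beta|\le\ell}H_\beta(y_E)^2\le2^\ell\sum_\beta2^{-|\beta|}H_\beta(y_E)^2=2^\ell(4/3)^{n/2}\exp(|y_E|^2/3)\le2^\ell C_2.$$

Expand $q^\circ=\sum_\beta H_\beta(y_E)q_\beta(y_{E^\perp})$. Apply Cauchy–Schwarz, and integrate over the independent Gaussian $y_{E^\perp}$. This yields

$$\mathbb E_Q[(q^\circ)^2\mathbf 1_{\mathcal A_1}]\le2^\ell C_2/\lambda=a/12.$$

Hence $Q(\mathcal A_1\cap\{|q^\circ|>1/2\})\le a/3$.

Put $t_0=\mathbb E_Q\theta^Ty$ and $\mathcal A_2=\{|\theta^Ty-t_0|\le1/T\}$. Chebyshev's inequality gives $Q(\mathcal A_2^c)\le a/3$. Applying (7) to $\mathcal A_1\cap\mathcal A_2\cap\{|q^\circ|\le1/2\}$ shows that $\nu'(\mathcal A_2)\ge a/2$.

**The normal of the slab is close to $U$.** Consider the Fejér kernel

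$$F(t)=\left(\frac{\sin(T(t-t_0)/2)}{T(t-t_0)/2}\right)^2.$$

It is at least $0.9$ when $|t-t_0|\le1/T$, and $\int F=2\pi/T$. It is the characteristic function of a law on $[-T,T]$, evaluated at $t-t_0$. So $|F^{(j)}|\le T^j$ for all $j$.

Let $J(t)=(Tt)^\ell/\ell!$. Let $F^+$ be $J$ plus the Taylor polynomial of $F$ at zero of degree $\ell-1$. Then $F\le F^+\le F+2J$ everywhere. We regard these as functions of $\theta^Ty$. Since $(2\ell-1)!!\le2^\ell\ell!$, condition (10) gives $\sqrt\lambda\|J\|_P\le a/40$, and thus $\|F^+\|_P\le2$.

By (11), the accuracy of $\widetilde q$, and Lemma 2.1,

$$\int(F^+-\mathbb E_UF^+)\,d\nu'\le\frac a{40}+\frac a{20}.$$

Gaussian averaging in the direction $\theta_{U^\perp}$ gives the pointwise bound $\mathbb E_UF\le\sqrt{2\pi}/(T|\theta_{U^\perp}|)$. Also $2\int\mathbb E_UJ\,d\nu'\le a/20$ by (11). Combining these estimates,

$$0.45a\le\int F^+d\nu'\le\frac a8+\frac{\sqrt{2\pi}}{T|\theta_{U^\perp}|}.$$

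Therefore $|\theta_{U^\perp}|\le8/(aT)=\sigma$, and some listed $u$ has $|u-\theta|\le3\sigma$. Choose $t$ within $\sigma$ of $\mathbb E_Qu^Ty$. By (8),

$$\big(\mathbb E_Q(u^Ty-t)^2\big)^{1/2}\le\sqrt{\delta_0}+3\sqrt2\,\sigma+\sigma\le7\sigma=\Lambda^{-1}.\qquad\square$$

### 3.4 STRETCHING WITHOUT INCREASING THE RANK

Each estimated direction has a small constant error. Keeping all of them would accumulate these errors over logarithmically many steps. A truncation prevents this.

Given a pair $(u,t)$, append the affine function $\Lambda(u^Ty-t)$ to $Ax-b$. Write the result as $A^+x-b^+\in\mathbb R^{k+1}$. Let the rows of $O$ be $k$ leading orthonormal eigenvectors of $A^+(A^+)^T$. The *child* frame is

$$(z,A',b')=\big(z,\ OA^+/\sqrt2,\ Ob^+/\sqrt2\big).$$

**Lemma 3.4.** *If the parent is valid and $\mathbb E_Q(u^Ty-t)^2\le\Lambda^{-2}$, then the child is valid and $\det(I+A'^TA')\ge2\det H$.*

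*Proof.* We have $\mathbb E_Q|A^+x-b^+|^2\le2$, which proves validity. The new row of $A^+$ is $\Lambda u^TH^{1/2}$, so

$$\det(I+(A^+)^TA^+)=(1+\Lambda^2)\det H.$$

Since $\dim V\le k$, some unit $\xi\in\mathbb R^{k+1}$ has $(A^+)^T\xi\perp V$. Under $Q$, the variance of $\xi^T(A^+x-b^+)$ is exactly $|(A^+)^T\xi|^2$, and it is at most two. The discarded eigenvalue is therefore at most two. Discarding it divides the determinant by at most three. Rescaling divides it by at most $2^k$. Finally, $1+\Lambda^2\ge6\cdot2^k$. □

Start from every frame $(z,0,0)$, and generate all children to depth $\lceil k\log_2(1+2B_1^4/\alpha^8)\rceil$. The branching is constant, so there are polynomially many frames. By (9), a valid frame has $\det H\le(1+2B_1^4/\alpha^8)^k$. The determinant cannot keep doubling beyond this bound. Lemmas 3.3 and 3.4 therefore show that some generated frame is valid and satisfies

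$$\operatorname{Cov}_Q(y)\succeq\delta_0I. \tag{12}$$

### 3.5 A CORRELATED FEATURE

*Proof of Proposition 3.1.* For each frame, put $w=\sqrt{dP/d\gamma}$. Multiplication by $w$ is an isometry from $L^2(P)$ onto $L^2(\gamma)$. For a valid frame, the function

$$h=\frac{\mathbf 1_K}{\sqrt p\,w}=\sqrt{\frac{dQ}{dP}}$$

depends only on $y_E$ and has $\|h\|_P=1$. By (5), $|\langle R/w,h\rangle_P|\ge\alpha$. If (12) also holds, Appendix C shows that $h$ is within $\alpha/4$ of $\mathcal P_{\ell'}$ in $L^2(P)$, for a constant $\ell'$.

Let $q$ be the projection of $R/w$ onto $\mathcal P_{\ell'}$. Its coefficients are $\langle R,wH_\beta(y)\rangle$, and $\|q\|_P\le1$. Estimate it by $\widetilde q$ to error $\alpha/8$. Apply Lemma 2.1 with $\zeta=\alpha^2/(64(2k+1))$. Whenever $\mathbb E_U\widetilde q\ne0$, list

$$\varphi=w\,\mathbb E_U\widetilde q\big/\|\mathbb E_U\widetilde q\|_P.$$

For a valid frame satisfying (12), we have $|\langle q,h\rangle_P|\ge3\alpha/4$. Hence

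$$\|\mathbb E_U\widetilde q\|_P\ge|\langle\mathbb E_U\widetilde q,h\rangle_P|\ge\frac{3\alpha}4-\frac\alpha8-\frac\alpha8=\frac\alpha2.$$

It follows that $\langle R,\varphi\rangle\ge\|\mathbb E_U\widetilde q\|_P-\alpha/8\ge\alpha/4$.

Every listed function depends only on the span of $H^{1/2}U$, $z$ and the rows of $A$. Since $H\succeq I$,

$$w^2\le\sqrt{\det H}\,\exp(x_0^Tx-|x_0|^2/2).$$

By (9), $|x_0|^2=O(\log B_1)$. So $\|w\|_8$ and all $\|H_\beta(y)\|_8$ with $|\beta|\le\ell'$ are polynomially bounded under $\gamma$. This gives the required fourth-moment bounds for the queries and the listed functions. □

## 4 PROPER FITTING AT THE MISSPECIFICATION SCALE

### 4.1 FROM CONVEX SETS TO NETWORKS

**Lemma 4.1.** *Suppose $|\langle R,\mathbf 1_K\rangle|\le\alpha\sqrt{\gamma(K)}$ for every $2s$-cylinder $K$. Then, for all $f,f'\in\mathcal F$,*

$$|\langle R,f-f'\rangle|\le6\cdot2^s\alpha\|f-f'\|.$$

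*Proof.* The activation patterns of the two networks partition $\mathbb R^d$ into at most $4^s$ convex cells. These are cylinders over the span of the input weights, and $f-f'$ is affine on each. Let $h$ be the positive or negative part of $f-f'$, restricted to one cell. For $t\ge0$, the set $\{h>t\}$ is a $2s$-cylinder. By Prékopa's theorem, $S(t)=\gamma(h>t)$ is log-concave.

We may assume $S(0)>0$. Let $t_1=\sup\{t:S(t)\ge S(0)/\mathrm e\}$. Log-concavity gives $S(t)\le S(0)\exp(-t/t_1)$ for $t>t_1$. Thus

$$\int_0^\infty\sqrt{S}\le2.3\,t_1\sqrt{S(0)},\qquad\|h\|^2=\int_0^\infty2tS(t)\,dt\ge t_1^2S(0)/\mathrm e.$$

Integrating over level sets gives $|\langle R,h\rangle|\le4\alpha\|h\|$. Sum over the at most $2\cdot4^s$ disjointly supported parts, and apply Cauchy–Schwarz. □

### 4.2 THE LEARNER

Put $\varepsilon_0=\varepsilon/7$. Let $\mathcal F_L\subseteq\mathcal F$ contain the networks whose biases have magnitude at most $L$. Appendix A gives a polynomial $L$ for which

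$$N_L:=\min_{f\in\mathcal F_L}\|f-m\|^2\le N+\varepsilon_0.$$

It also gives polynomial-size nets for the members of $\mathcal F_L$ whose input weights lie in a given subspace of constant dimension.

**Algorithm 1** Proper learner from a curvature statistic

1. Set $k=2s$, $\alpha=\eta/(192\cdot2^s\Gamma^2)$ and $g=0$.
2. Repeat steps 3–7 for $\lceil\log_2(B/\varepsilon_0)\rceil$ rounds, then return $g$.
3. Estimate $\mathbb E\psi_g$ by $\widehat\psi$, to error $\varepsilon_0/2$. Set $\Delta=\Gamma(\widehat\psi+\varepsilon_0)$ and $r=g$.
4. Apply Proposition 3.1 to $R=(m-r)/\sqrt\Delta$ and $\psi=\psi_r/\Delta$. Estimate $\langle R,\varphi\rangle$ to error $\alpha/16$ for every listed $\varphi$.
5. If some estimate is at least $3\alpha/16$, accept that $\varphi$, replace $r$ by $r+\alpha\sqrt\Delta\,\varphi/8$, and return to step 4.
6. Let $V_0$ be spanned by the input weights of $g$ and the subspaces of the features accepted in this round. Form $V_1$ by adding $s$ orthogonal directions, or all remaining directions if there are fewer.
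7. Enumerate a net of networks in $\mathcal F_L$ with input weights in $V_1$. Estimate $\|f\|^2-2\langle m,f\rangle$ for each, to error $\varepsilon_0/2$. Replace $g$ by a minimizer.

*Proof of Theorem 1.2.* Consider one round, and write $\bar v=\mathbb Ev$. By (4),

$$\Gamma\|m-g\|^2+\bar v+\varepsilon_0/2\le\Delta\le\Gamma^2(\|m-g\|^2+\bar v+2\varepsilon_0). \tag{13}$$

An accepted feature has $\langle R,\varphi\rangle\ge\alpha/8$, so its update reduces $\|R\|^2$ by at least $\alpha^2/64$. In particular, $\|m-r\|\le\|m-g\|$ throughout the round. By (4) and (13), the conditions $R^2\le\psi$ and $\mathbb E\psi\le1$ continue to hold. There are at most $64/\alpha^2$ updates, and $V_1$ has constant dimension.

When the updates stop, no $2s$-cylinder satisfies (5). Lemma 4.1 gives

$$|\langle m-r,f-f'\rangle|\le6\cdot2^s\alpha\sqrt\Delta\,\|f-f'\|\qquad(f,f'\in\mathcal F). \tag{14}$$

Let $f_*$ attain $N_L$. Choose an orthogonal map that fixes $V_0$ pointwise and moves the input weights of $f_*$ into $V_1$. Let $f'\in\mathcal F_L$ be the resulting network. Both $r$ and $g$ depend only on $V_0$, so rotation invariance gives

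$$\|r-f'\|=\|r-f_*\|,\qquad\|g-f'\|=\|g-f_*\|.$$

The second identity implies $\|f_*-f'\|\le2\|g-f_*\|\le4\|m-g\|\le4\sqrt\Delta$. The first, together with (14), gives

$$\|m-f'\|^2-N_L=2\langle m-r,f_*-f'\rangle\le48\cdot2^s\alpha\Delta.$$

Choose the net so that rounding $f'$ adds at most $\varepsilon_0$ to the squared error. Selection adds at most another $\varepsilon_0$. By (13) and the choice of $\alpha$, the new network satisfies

$$\|m-g_{\rm new}\|^2\le N_L+\frac\eta4\|m-g\|^2+\frac\eta4\bar v+3\varepsilon_0.$$

The initial squared error is at most $B$. Iterating gives a final error of at most

$$\frac{N_L+\eta\bar v/4+3\varepsilon_0}{1-\eta/4}+\varepsilon_0\le(1+\eta)N+\eta\bar v+7\varepsilon_0.$$

It remains to bound the cost. Each round starts from a member of $\mathcal F_L$, whose fourth moment is polynomially bounded. Each update replaces the known bound on $\|r\|_4$, and hence $B_1$, by a polynomial in the previous bounds. There are only constantly many updates in a round. So all rounds obey one polynomial cost bound. A union bound over the queries completes the proof. □

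### 4.3 THE THREE NOISE MODELS

*Proof of Corollary 1.3.* For (a), take $Z=YY'$ and $\kappa(t)=t^2$. Then $v=0$ and $\mathbb EZ^2\le B$.

For (b), run the algorithm with $Z=Y^2-\tau$ and $\kappa(t)=t^2$, for each multiple $\tau$ of $\varepsilon$ in $[0,\sqrt B]$. One run has constant slack in $[0,\varepsilon]$. Abort any run that exceeds the cost bound, and select among the outputs as in step 7. Rescale $\varepsilon$.

For (c), parametrize the family by its mean $t$. Let $\mathsf V$ and $\mathsf M_3$ be its variance and third central moment, and put $\kappa_0(t)=\mathbb E_tY^2$. Differentiation in $t$ is $1/\mathsf V$ times differentiation in the natural parameter. Differentiating twice gives

$$\kappa_0''(t)=\frac{\mathbb E_t[Y^2p_2(Y)]}{\mathsf V^2}=\frac{\mathbb E_t[p_2(Y)^2]}{\mathsf V^2},\qquad p_2(y)=(y-t)^2-\frac{\mathsf M_3}{\mathsf V}(y-t)-\mathsf V.$$

The second equality holds because $p_2$ is monic and orthogonal to $1$ and $Y$. This is an instance of the preservation of convexity by exponential families (Shaked, 1980).

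A nonzero quadratic cannot vanish on three support points. So $2c\le\kappa_0''\le2C$ on the compact range of means, for some $c,C>0$. Extend $\kappa_0$ quadratically outside that range, preserving these bounds and the continuity of $\kappa_0'$. Then $Z=Y^2/c$ and $\kappa=\kappa_0/c$ form a $(C/c)$-curvature statistic with no slack. □

For a two-point family, $p_2(Y)=0$ almost surely, and this argument fails. The next section shows that the failure is inherent.

## 5 A LOWER BOUND FOR ONE BINARY LABEL

A sparse-LPN example is a pair $(U,Y_0)$, where $U$ is uniform on $\{\pm1\}^d$ and

$$\mathbb E[Y_0\mid U]=\beta_0\prod_{i\in S}U_i.$$

Here $|S|=k$, and $\beta_0\in(0,1]$ is fixed. We take $t$ large in terms of $k$, $\beta_0$ and the function $C(\cdot)$, independently of $d$. Put

$$z=\frac1{\sqrt k}\sum_{i\in S}x_i,\qquad f=(z-t)_+,\qquad F=(t-|z-2t|)_+,\qquad F^\circ=\prod_{i\in S}(I-\mathbb E_i)F,$$

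where $\mathbb E_i$ averages over $x_i$.

**Lemma 5.1.** *For sufficiently large $t$, we have $\|f-F^\circ\|^2\le\exp(-t^2/(5k))\,\|f\|^2$.*

*Proof.* Integrating over $[t+1/t,t+2/t]$ gives $\|f\|^2\ge c\,t^{-3}\exp(-t^2/2)$ for an absolute $c>0$. The functions $f$ and $F$ agree for $z\le2t$, so $\|f-F\|^2\le\exp(-t^2)$ for large $t$.

The function $F^\circ$ retains exactly the Hermite terms of $F$ that involve every coordinate in $S$. Hence $\|F-F^\circ\|^2\le\sum_{i\in S}\|\mathbb E_iF\|^2$. Let $z'$ be obtained from $z$ by resampling $x_i$. Then $z+z'$ has variance $4-2/k$. Since $0\le F\le t\mathbf 1_{z>t}$,

$$\|\mathbb E_iF\|^2\le t^2\,\mathbb P(z+z'>2t)\le t^2\exp\Big(-\frac{t^2}2-\frac{t^2}{4k}\Big).$$

The triangle inequality finishes the proof. □

**Lemma 5.2.** *Without knowing $S$, one can transform an LPN example into $(X,Y)$ with $X\sim\gamma$, $Y\in\{\pm1\}$ and*

$$m=a_0F^\circ,\qquad a_0=\beta_04^{-k}/t,\qquad|m|\le1/2.$$

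*The expected cost is $O(d)$ for fixed $k$ and $t$.*

*Proof.* Draw $\omega$ with density $(1-\cos t\omega)/(\pi t\omega^2)$. Its characteristic function is $(1-|u|/t)_+$, so $F=t\,\mathbb E_\omega\cos(\omega(z-2t))$. Draw $\vartheta$ uniformly from $[0,2\pi)$. With $\mathrm i=\sqrt{-1}$, define

$$\xi(x)=\exp(\mathrm i\omega x/\sqrt k)-\exp(-\omega^2/(2k)),\qquad\chi(x)=\tfrac12\operatorname{Re}\big(\mathrm e^{\mathrm i\vartheta}\xi(x)\big).$$

Then $|\chi|\le1$, and $\chi$ has Gaussian mean zero. By rejection sampling, draw each $X_j$ independently with density $1+U_j\chi$ relative to $\mathcal N(0,1)$. Let $Y$ be $Y_0$ times a fresh random sign with mean $\cos(k\vartheta+2t\omega)$.

Given $(\omega,\vartheta)$, the vector $X$ is standard Gaussian, so it is independent of $(\omega,\vartheta)$. Given $(X,\omega,\vartheta)$, the bits $U_j$ are independent with means $\chi(X_j)$. Therefore

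$$m(x)=\beta_0\,\mathbb E_{\omega,\vartheta}\Big[\cos(k\vartheta+2t\omega)\prod_{j\in S}\chi(x_j)\Big].$$

Expand each $\chi$ as $(\mathrm e^{\mathrm i\vartheta}\xi+\mathrm e^{-\mathrm i\vartheta}\bar\xi)/4$. Averaging over $\vartheta$ keeps only the two terms of frequency $\pm k$, giving

$$m(x)=\beta_04^{-k}\,\mathbb E_\omega\operatorname{Re}\Big[\mathrm e^{-2\mathrm it\omega}\prod_{j\in S}\xi(x_j)\Big].$$

The product equals $\prod_{j\in S}(I-\mathbb E_j)\mathrm e^{\mathrm i\omega z}$. Hence $m=a_0F^\circ$. Since $|\xi|\le2$, also $|m|\le2^{-k}$. □

*Proof of Theorem 1.4.* Suppose such a learner runs in time $H(1/\varepsilon)d^{C_0}$. Fix $k$, and put $A=\|a_0f\|^2$ and $\varepsilon=A/100$. The function $a_0f$ is a ReLU with weight norm at most one. By Lemma 5.1,

$$N\le A\exp(-t^2/(5k)).$$

As $t$ grows, $\varepsilon$ tends to zero and eventually exceeds $\exp(-t^2)$. We can therefore fix $t$ so that $C(\varepsilon)N\le A/100$ and $\|m\|\ge0.9\sqrt A$. All these parameters are independent of $d$.

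With probability $2/3$, the learner returns $h$ with $\|h-m\|^2\le A/50$. Clipping $h$ to $[-1,1]$ preserves this bound. Then

$$\mathbb E[Yh(X)]\ge\|m\|\big(\|m\|-\|h-m\|\big)\ge A/2.$$

To test whether $j\in S$, replace $U_j$ by a fresh bit in every example before applying Lemma 5.2. If $j\notin S$, the distribution is unchanged. If $j\in S$, then $m=0$, and every hypothesis has $\mathbb E[Yh(X)]=0$. Run the learner $O(\log d)$ times, and estimate each correlation to error $A/8$ on fresh examples. This decides whether $j\in S$ with failure probability at most $1/(10d)$.

Testing all coordinates recovers $S$ in time $O_k(d^{C_0+3})$. The exponent does not depend on $k$, contradicting sparse LPN. □

## 6 CONCLUSION

For fixed-size ReLU networks on Gaussian inputs, a polynomial-time learner can compete with the misspecification error alone. It suffices to observe a statistic whose conditional mean is a known, uniformly curved function of the regression function. Two labels, constant noise variance, and exponential families with at least three support points each provide this information, under the conditions of Corollary 1.3. One binary label does not, and under sparse LPN no other method can compensate.

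We have not optimized the exponent, which grows rapidly with the network size and $1/\eta$. We also assume a known fourth-moment bound, whereas the single-ReLU total-risk scheme of Anonymous (2027) needs only a finite second moment. Two questions remain: what is the best guarantee in terms of $N$ from one binary label, and does Corollary 1.3 extend beyond Gaussian inputs?

## A BOUNDED BIASES AND FINITE NETS

Put $W_1=(1+W)^s$. Every pre-activation $z_i$ is $W_1$-Lipschitz in $x$. Gaussian concentration gives $\|z_i-\mathbb Ez_i\|_4\le CW_1$ for an absolute $C$. A pointwise perturbation of one unit changes the network output by at most $W_1$ times that perturbation.

Since zero is feasible, it suffices to consider $f$ with $\|f-m\|\le\|m\|$, and hence $\|f\|\le2B$. Take $L_0\ge2B+1$, and process the units $i<s$ in order. Whenever $|\mathbb Ez_i|>L_0$, shift $b_i$ to bring this mean to the nearer of $\pm L_0$.

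- For an identity unit, compensate exactly for the shift in the later biases.
- For a ReLU with positive mean, make the same compensation.
- For a ReLU with negative mean, make no compensation.

In both ReLU cases, the effective output of the unit changes pointwise by at most

$$(|z_i-\mathbb Ez_i|-L_0)_+\le|z_i-\mathbb Ez_i|^2/L_0.$$

Take $L_0$ large enough that these steps change $f$ by at most one in $L^2$. The resulting network has norm at most $L_0$. If its last unit is linear, then $|\mathbb Ez_s|\le L_0$. If it is a ReLU, then $\mathbb Ez_s\le L_0$, and a mean below $-L_0$ is raised as above.

The total change in $L^2$ is $O(sW_1^3/L_0)$. All pre-activation means are now bounded by $L_0$, so

$$|b_i|\le L:=L_0+sW(L_0+W_1).$$

A polynomial choice of $L_0$ gives $N_L\le N+\varepsilon_0$.

On $\mathcal F_L$, all units have polynomially bounded fourth moments. Changing one parameter at a time shows that the map from parameters to $L^2(\gamma)$ has a polynomial Lipschitz constant. In particular, $N_L$ is attained. If the input weights lie in a subspace of constant dimension, there are constantly many parameters. A grid, projected onto the norm constraints, then gives a feasible net of polynomial size at any inverse-polynomial accuracy.

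## B QUERIES AND THE CONVEX REGRESSION

**Estimating the queries.** Condition (3) implies $|\kappa'(t)|\le B+2\Gamma|t|$ and $|\kappa(t)|\le B+B|t|+\Gamma t^2$. Let $\Xi$ be either $Y-r$ or $Z-\kappa(r)-\kappa'(r)(Y-r)$. By Hölder's inequality, $\|\Xi\|_2$ is polynomial in $B$, $\Gamma$ and $\|r\|_4$. This also bounds $\|\psi_r\|$.

Moreover, $\|\Xi\varphi\|_{4/3}\le\|\Xi\|_2\|\varphi\|_4$. Clipping $\Xi\varphi$ at level $T$ changes its mean by at most $\|\Xi\varphi\|_{4/3}^{4/3}\,T^{-1/3}$. A polynomial $T$ and Hoeffding's inequality give inverse-polynomial accuracy, with logarithmic dependence on the failure probability. Each query uses fresh samples.

**Minimizing $\Psi$.** Represent $q$ in the Hermite basis $\Phi=(H_\beta(y))_{|\beta|\le\ell}$. Then

$$\nabla\Psi(q)=-2\int(1-q)_+\Phi\,d\nu+2\lambda q.$$

The objective is $2\lambda$-strongly convex. Its gradient is $L_2$-Lipschitz for any $L_2\ge2\lambda+2\int|\Phi|^2d\nu$. By (9) and $\|\psi\|\le B_1$, a known polynomial $L_2$ suffices.

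Run gradient descent from zero with step $1/L_2$ and gradient error at most $\tau$. Then

$$\|q_{j+1}-q^\circ\|_P\le(1-2\lambda/L_2)\|q_j-q^\circ\|_P+\tau/L_2.$$

The iterates stay bounded, so the test functions $(1-q_j)_+H_\beta(y)$ have polynomially bounded fourth moments. Taking $\tau=a/160$ and polynomially many steps gives $\|\lambda q_j-\lambda q^\circ\|_P\le a/80$.

## C HERMITE APPROXIMATION IN A ROUNDED FRAME

Let $f$ be the density of $y_E$ under $Q$, and let $\gamma_n$ be the standard Gaussian density on $E$. The case $n=0$ is trivial. Otherwise $h=\sqrt{f/\gamma_n}$. We must approximate $S=\sqrt f$ in Lebesgue $L^2$ by the functions $H_\beta\sqrt{\gamma_n}$ of bounded degree. All norms in this appendix are Lebesgue norms on $E$.

By (8), (12), and the envelope for isotropic log-concave densities, $f(y)\le C\exp(-c|y|)$ for constants depending only on $k$ and $\alpha$. On each line, $f$ is unimodal, so its total variation there is at most twice its maximum. Integrating over parallel lines gives, for a constant $C_3$,

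$$\|S(\cdot+u)-S\|^2\le\int|f(y+u)-f(y)|\,dy\le C_3|u|.$$

Let $S_\tau$ be the convolution of $S$ with $\mathcal N(0,\tau^2I_n)$. Jensen's inequality and Plancherel's identity give

$$\|S_\tau-S\|^2\le C_3\tau\sqrt n,\qquad\|\nabla S_\tau\|^2\le\tau^{-2},\qquad\int|y|^2S_\tau^2\le C_1+n\tau^2.$$

The functions $H_\beta\sqrt{\gamma_n}$ form an orthonormal eigenbasis of $-\nabla^2+|y|^2/4$, with eigenvalues $|\beta|+n/2$. The part of $S_\tau$ above degree $\ell'$ therefore has squared norm at most

$$\frac{\tau^{-2}+(C_1+n\tau^2)/4}{\ell'}.$$

Choose $\tau$ so that $\|S_\tau-S\|\le\alpha/8$. Then choose $\ell'$ so that this tail has norm at most $\alpha/8$. Both choices depend only on $k$ and $\alpha$, and together they give the approximation used in Section 3.5.
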